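# Multiple Outcomes and the Standard Error of a Regression Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary outcomes can reveal which units have correlated errors. Suppose each of $n$ units is correlated with at most $s$ others. DellaVigna, Imbens, Kim, and Ritzwoller show that, up to logarithmic factors, $d$ auxiliary outcomes cannot determine the variance of a sample mean with relative error below $\min\{1,s/\sqrt d\}$. We study a regression slope in their Gaussian model. The treatment is random, bounded, and independent of the errors. It has a common mean, variances bounded away from zero, and an unknown dependency graph of degree less than $K$. When $\log n\le d\le n^{1/6}$ and $2\le K\le\sqrt n$, the minimax relative error is $\min\{1,\sqrt{K/d},s/\sqrt d\}$, up to logarithmic factors. Thus, when $K=s$, about $s$ outcomes are necessary and sufficient, rather than $s^2$. Our estimator uses an exhaustive search. Estimators that add up functions of polylogarithmically many units still need about $s^2$ outcomes.

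## 1. Introduction

Researchers who suspect that their regression errors are correlated across places seldom know which places are involved. DellaVigna, Imbens, Kim, and Ritzwoller (2025), henceforth DIKR, propose to learn this from other outcomes recorded for the same units. Their Thresholding Multiple Outcomes (TMO) estimator allows for dependence between two units when their residuals are highly correlated across outcomes.

DIKR's formal analysis concerns the variance of a sample mean. When $n,d,s\to\infty$ and $s\sqrt d/n\to0$, they bound the minimax relative error below by a multiple of $\min\{1,s/\sqrt d\}/\log^2 s$. They also show that TMO is optimal up to logarithmic factors when its bias dominates. This suggests that roughly $s^2$ outcomes are needed and that little can be gained over thresholding.

The method is intended for regression coefficients, however. In this paper, we determine how much can be gained for the coefficient on a random treatment. Let the treatment of each unit depend on fewer than $K$ others, whose identities are unknown. Under the assumptions of Section 2, the number of outcomes required is $\min\{K,s^2\}$, up to logarithmic factors. Estimators assembled from small groups of units require $\min\{K,s\}^2$. Neither the errors nor the treatment need have any cluster or geographic structure.

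The two problems differ for the following reason. Residuals omit the direction of the regressor. For a mean, this direction is fixed, and variance can be hidden in it by spreading weak correlations over a sparse graph. For a random treatment, variance must be hidden in the directions that the treatment is likely to take. These are described by its covariance matrix, which is both sparse and positive semi-definite. Such a matrix is largely determined by a small fraction of its columns, so the data can be checked against all such matrices at once.

Section 2 specifies the problem and Section 3 gives the results. The main proofs are in Appendix A, and the supporting lemmas are proved in Appendix B.

### Related Literature

DIKR's minimax theorem is the closest result. Bai, Choi, and Liao (2024) study a related thresholding estimator for panels. The idea that restrictions on the treatment can replace restrictions on the errors is due to earlier work, including Barrios et al. (2012), Adão, Kolesár, and Morales (2019), Abadie et al. (2023), and Ding et al. (2026). There, the researcher specifies the treatment's dependence structure. Here, that structure is unknown and the treatment is observed once.

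Several of our tools are borrowed. Golovnev, Regev, and Weinstein (2018) count sparse low-rank matrices through a sparse basis. We use an approximate version of this idea at several scales, selecting columns by the barrier method of Batson, Spielman, and Srivastava (2012); see also Boutsidis, Drineas, and Magdon-Ismail (2014). We control dependence on the treatment with an information bound, as in Russo and Zou (2016).

Our lower bound uses moment matching, as do Cai and Low (2011) and DIKR. The restricted estimators we consider are the functions of low coordinate degree studied by Kunisky (2024). Similar gaps arise in sparse principal components (Berthet and Rigollet, 2013) and clustering (Even, Giraud, and Verzelen, 2024).

## 2. Regression on a Random Treatment

### 2.1 Problem

We observe a treatment $W\in\mathbb R^n$ and an $n\times m$ matrix $Y$, where $m=d+1$. The columns of $Y$ are the outcome of interest and the auxiliary outcomes. They satisfy
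$$Y=\mathbf 1\alpha^\top+W\tau^\top+\varepsilon$$
for unknown $\alpha,\tau\in\mathbb R^m$. Fix $\kappa>1$. Constants, including those implicit in $\lesssim$, may depend on $\kappa$. For matrices, $\|\cdot\|$ is the operator norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

**Assumption 1 (Errors).** The matrix $\varepsilon$ is centered Gaussian and independent of $W$, with $\operatorname{Cov}(\varepsilon_{ij},\varepsilon_{i'j'})=\Lambda_{ii'}\Gamma_{jj'}$. Both $\Lambda$ and $\Gamma$ have unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. Each row of $\Lambda$ has absolute sum at most $\kappa$ and at most $s$ nonzero off-diagonal entries.

Up to the choice of constants, these are the conditions on the errors in DIKR's minimax analysis. Let $\bar W$ be the demeaned treatment. As in their regression setting, the target is the conditional variance of the least squares slope,
$$V_n=\bar W^\top\Lambda\bar W/\|\bar W\|_2^4 .$$

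**Assumption 2 (Treatment).** The $W_i$ lie in $[-1,1]$, share a common mean, and have variances at least $1/\kappa$. There is a graph on the units, with degrees at most $K-1$, such that $W_I$ and $W_J$ are independent whenever $I$ and $J$ are disjoint and no edge joins them.

**Assumption 3 (Dimensions).** The sample size $n$ is sufficiently large, $\log n\le d\le n^{1/6}$, $2\le K\le\sqrt n$, and $1\le s<n$.

### 2.2 Risk

The risk of a possibly randomized estimator is $R(\hat V,P)=\mathbb E_P[(\hat V/V_n-1)^2]^{1/2}$, with the loss set to zero if $\bar W=0$. Let $\mathcal P$ collect the distributions satisfying Assumptions 1 and 2, and let $\mathfrak M=\inf_{\hat V}\sup_{P\in\mathcal P}R(\hat V,P)$.

Let $\mathcal P_0\subset\mathcal P$ be the submodel with $W\in\{-1,1\}^n$, $\Gamma=I$, $\alpha=0$, and $\|\tau\|_\infty\le n^{-1/4}$.

**Definition (Order).** An estimator has *order $D$* if, for each value of $W$ and of any auxiliary randomization, it is a sum of functions that each depend on at most $D$ rows of $Y$.

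Every estimator has order $n$. On $\mathcal P_0$ the outcomes need not be residualized, and thresholding their pairwise cross-products gives an estimator of order two.

## 3. Minimax Risk

### 3.1 Lower Bound

**Theorem 1 (Lower Bound).** *Under Assumption 3, every estimator of order $D\ge2$ satisfies*
$$\sup_{P\in\mathcal P_0}R(\hat V,P)\gtrsim\min\left\{1,\ K\sqrt{\frac{\log n}{d\,\min\{D,K\}}},\ \frac{\min\{K,s\}}{\sqrt d\,\log^2d}\right\}.\tag{1}$$

For unrestricted estimators, the middle term is $\sqrt{K\log n/d}$.

### 3.2 Upper Bound

Let $\mathcal S_k$ be the set of positive semi-definite $n\times n$ matrices with diagonal entries at most one and at most $k-1$ nonzero off-diagonal entries per row. Assumption 2 places $\Sigma_W=\operatorname{Cov}(W)$ in $\mathcal S_K$. Define
$$\|M\|_*=\max_{2\le k\le n}\ \sup_{\Sigma\in\mathcal S_k}\frac{|\langle\Sigma,M\rangle|}{n(\sqrt{x_k}+x_k)},\qquad\text{where}\quad x_k=\frac{k\log k\log n}{m}.$$

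The next bound drives the improvement. An entry-by-entry argument would give $k$ where this norm has $\sqrt{k\log k}$.

**Proposition 1 (Uniform Deviation).** *Let $G$ be a centered Gaussian $n\times m$ matrix whose entries have a covariance matrix of norm at most $\kappa^2$. Put $E=(GG^\top-\mathbb E\,GG^\top)/m$. For large $n$, $\|E\|_*\lesssim1$ with probability at least $1-1/n$.*

Let $\Pi$ project onto the span of $\mathbf 1$ and $W$. Fill in the directions missing from the residuals with an independent standard Gaussian matrix $\Xi$:
$$\tilde Y=(I-\Pi)Y+\Pi\Xi,\qquad\hat\Lambda=\tilde Y\tilde Y^\top/m.\tag{2}$$
Let $\mathcal L$ be the set of symmetric matrices with absolute row sums at most $\kappa$. Given an estimate $\tilde\Lambda$ of $\Lambda$, we report
$$\hat V=\bar W^\top\tilde\Lambda\bar W/\|\bar W\|_2^4.\tag{3}$$

**Theorem 2 (Upper Bounds).** *Suppose that Assumption 3 holds.*

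**(i)** *If $\tilde\Lambda$ is a measurable function of $\hat\Lambda$ that minimizes $\|\hat\Lambda-M\|_*$ over $M\in\mathcal L$, then*
$$\sup_{P\in\mathcal P}R(\hat V,P)\lesssim\sqrt{K\log K\log n/d}.$$

**(ii)** *A polynomial-time estimator, based on soft thresholding, has risk $\lesssim\min\{K,s\}\sqrt{\log n/d}$ on $\mathcal P$.*

**(iii)** *An estimator of order two satisfies the bound in (ii) on $\mathcal P_0$.*

None of these estimators requires knowledge of $K$ or $s$. Part (i) permits $s=n-1$, so it needs no sparsity of the errors. Because (3) has bounded loss when $\tilde\Lambda\in\mathcal L$, the two theorems give the following.

**Corollary (Minimax Rate).** *Under Assumption 3,*
$$\frac{r_*}{\log^2d}\lesssim\mathfrak M\lesssim r_*\log n,\qquad\text{where}\quad r_*=\min\left\{1,\sqrt{\frac Kd},\frac s{\sqrt d}\right\}.$$

### 3.3 Three Regimes

Maintain Assumption 3, and let the treatment and errors have the same degree of dependence, with $K=s\ge\log^5n$.

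1. If $d\lesssim K\log n$, then the worst-case risk of every estimator is bounded away from zero.
2. If $d\gg K\log K\log n$ and $d\log^4d\le K^2$, then a uniformly consistent estimator exists, but none has order $D\le K^2\log n/d$.
3. If $d\gg K^2\log n$, then soft thresholding is uniformly consistent.

**Remark.** TMO is computed from residuals, so it is not literally of order two. Its behavior can be read from DIKR's results when the regression has no intercept. Take $\Gamma=I$ and form as many blocks as possible of size $k=\min\{K,s+1,\lfloor\sqrt d\rfloor\}$. Give units in a block correlation $c/\sqrt d$, for a small constant $c$, and assign one fair sign as the treatment of each block. Multiplying row $i$ by $W_i$ gives exactly their mean problem, with the same $\Lambda$.

Their Bias Approximation lemma, with $\eta=0$, then applies to their simplified TMO estimator. Uniformly over nonrandom thresholds $\delta$, its bias is
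$$-n^{-2}\sum_{i,i'}\Lambda_{ii'}\{1-Q_{ii'}(\delta)\}+O(n^{-1}d^{-1/2}).$$
Here $Q_{ii'}(\delta)$ is the probability of $\{|z|\ge\delta\}$ under $\mathsf N(\Lambda_{ii'},(1+\Lambda_{ii'}^2)/d)$ minus its probability under $\mathsf N(0,1/d)$. For small $c$, this is at most $1/2$ whenever $i\ne i'$. So if $\min\{K,s\}\to\infty$, the absolute relative bias is $\gtrsim\min\{1,\min\{K,s\}/\sqrt d\}$ at every such threshold. ∎

### 3.4 Treatments Without a Dependency Graph

For consistency, exact sparsity of the treatment can also be dropped.

**Theorem 3 (Sub-Gaussian Treatments).** *Suppose that Assumptions 1 and 3 hold. Let $W\in\{-1,1\}^n$ have a common mean and variances at least $1/\kappa$, and suppose that*
$$\mathbb E\exp\{u^\top(W-\mathbb EW)\}\le\exp(K\|u\|_2^2/2)\quad\text{for all }u\in\mathbb R^n.\tag{4}$$
*Then a single estimator, not depending on $K$ or $s$, satisfies*
$$R(\hat V,P)\lesssim\left\{K(\log n/d)^{1-2^{-t}}\right\}^{1/(2t)}\quad\text{for every integer }t\ge1.$$

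This estimator is uniformly consistent if $d/\log n\to\infty$ and $d\ge K^{1+\epsilon}\log n$ for a fixed $\epsilon>0$. The treatments used to prove Theorem 1 satisfy (4), so the exponent of $K$ cannot be reduced below one.

By Hoeffding's lemma and Gaussian concentration, (4) also holds for spatial probit treatments $W_i=\operatorname{sign}(Z_i+e_i)$. Here $e$ is standard Gaussian and $Z$ is an independent Gaussian vector with $\|\operatorname{Cov}(Z)\|\le K-1$.

## 4. Conclusion

In the model studied here, the requirement of about $s^2$ outcomes for a mean does not carry over to the slope on a random treatment. When $K=s$, it falls to about $s$ and no further. The gain requires combining information from many units at once.

These results are theoretical benchmarks. We know of no efficient way to compute the estimator in Theorem 2(i), and Theorem 1 does not rule out every polynomial-time procedure. The upper bounds do not cover fixed treatments, and the condition $d\le n^{1/6}$ does not hold in DIKR's applications.

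## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 1

Put $k=\min\{K,m\}$ if $s\ge\log^2m$, and $k=\min\{K,s+1\}$ otherwise. Fix $c_0>0$ with $c_0\le1/200$ and $12c_0\le1-1/\kappa$. Define
$$\rho=c_0\min\left\{1,\ k\sqrt{\frac{\log n}{m\min\{D,k\}}},\ \frac{\min\{k,s\}}{\sqrt m\log^2m}\right\},\qquad\omega=n^{1/30}.$$
Checking the cases $k=K$, $k=m$, and $k=s+1$ shows that $\rho$ is at least a multiple of the right side of (1). Also, $2\le k\le m\lesssim n^{1/6}$ and $\rho\ge c_0/(\sqrt m\log^2m)$.

Let $\phi$ be the standard Gaussian law on $\mathbb R^m$, or a product of such laws. For a function $L\in L^2(\phi)$ of rows $x_1,\dots,x_p\in\mathbb R^m$, write $L=\sum_{S\subseteq[p]}L_S$ for its Hoeffding decomposition. Norms of functions are taken in $L^2(\phi)$.

Let $F_A$ be the density, relative to $\phi$, of a $k\times m$ matrix $x$ with independent $\mathsf N(0,I+A)$ columns. Given distributions $\pi_0,\pi_1$ for $A$, put
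$$F_h=\mathbb E_{\pi_h}F_A,\qquad H_h(x)=\mathbb E_{\pi_h}\left[F_A(x)\,x^\top(I+A)^{-1}\mathbf 1\right]\in\mathbb R^m .$$

**Lemma A.1.** *There are permutation-invariant distributions $\pi_0,\pi_1$ on symmetric $k\times k$ matrices with zero diagonal, at most $s$ nonzero entries per row, and absolute row sums at most $12c_0$, such that:*

**(i)** *$g:=\mathbb E_{\pi_1}A_{12}-\mathbb E_{\pi_0}A_{12}=(1+o(1))\rho/k$.*

**(ii)** *$(F_h)_{\{i\}}=0$, $(H_h)_\emptyset=0$, and $(H_h)_{\{i\}}=x_i$. Moreover, $(F_1-F_0)_{\{i,j\}}=g\,x_i\cdot x_j+f(x_i,x_j)$ with $\|f\|\lesssim m^{-4}$.*

**(iii)** *If $1\le|S|\le D$, then $\|(F_h)_S\|^2\le\omega^{|S|}$ and $\|(H_h)_S\|^2\le3m|S|\omega^{|S|}$.*

**Step 1: Reduction to hidden blocks.** Let $\hat V$ have order $D$ and maximal risk $r$ on $\mathcal P_0$. We may assume that $r\le1$. Put $N=\lfloor n/(2k)\rfloor$.

Call $\Omega$ *admissible* if, after a permutation, it is block diagonal, with at most $N$ blocks $I+A$ as in Lemma A.1 and all other blocks equal to the scalar one. Write $v(\Omega)=\mathbf 1^\top\Omega\mathbf 1/n$.

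For $\zeta\in\{-1,1\}^n$, set $\Lambda=\operatorname{diag}(\zeta)\Omega\operatorname{diag}(\zeta)$. Let $W_i$ be $\zeta_i$ times a fair sign drawn independently for each block. With $\Gamma=I$, $\alpha=0$, and $\|\tau\|_\infty\le n^{-1/4}$, this distribution lies in $\mathcal P_0$.

Now draw $\zeta$ uniformly. Then $W$ is uniform on $\{-1,1\}^n$, and
$$X=\operatorname{diag}(W)Y=\mathbf 1\tau^\top+x,$$
where $x$ is independent of $W$ and has independent $\mathsf N(0,\Omega)$ columns. Moreover, $W^\top\Lambda W=nv(\Omega)$. The event $|\mathbf 1^\top W|\le n^{2/3}$ has probability at least $1/2$, and on it $nV_n=v(\Omega)+O(n^{-1/3})$.

Average $n\hat V$ over the values of $W$ in this event, holding $X$ fixed. Then average over any randomization and over permutations of the rows of $X$. This gives a symmetric function $T(X)$ whose Hoeffding components on more than $D$ rows vanish. By Jensen's inequality, for every admissible $\Omega$ and every permitted $\tau$,
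$$\mathbb E[(T-v(\Omega))^2]^{1/2}\lesssim r+n^{-1/3},\qquad\text{and so}\quad\mathbb ET^2\lesssim1.\tag{5}$$

**Step 2: The effect of changing a few rows.** Draw the coordinates of $\tau$ independently from the density $\sigma^{-1}\cos^2(\pi z/2\sigma)$ on $[-\sigma,\sigma]$, where $\sigma=n^{-1/4}$. Let $\psi$ be minus the gradient of the log density of $\tau$. Then $\mathbb E\|\psi\|_2^2=\pi^2m\sqrt n$.

For $t\in[0,1]$, define $\pi_t$, $F_t$, and $H_t$ by linear interpolation. The bounds in Lemma A.1(iii) persist by convexity. Let $L$ be a function of $p\le2k$ rows, and possibly of $\tau$. For $a\le N$, define
$$[L]_a=\mathbb E_\tau\int T(x+\mathbf 1\tau^\top)\,L\,\prod_{l=1}^aF_t(x_{B_l})\,d\phi,$$
where the sets $B_l$ have size $k$ and are disjoint from each other and from the rows of $L$. By symmetry, their positions do not matter. We claim that
$$[L]_a^2\lesssim\mathbb E_\tau\sum_{|S|\le D}\theta^{|S|}\|L_S\|^2,\qquad\text{where}\quad\theta=4k/n.\tag{6}$$

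To see this, fix $\tau$ and the rows in the sets $B_l$. Then $T$ is a symmetric function of the other $n'\ge n/2$ rows. If its components on $j$ rows have total squared norm $w_j$, those supported on the rows of $L$ have total squared norm $w_j\binom pj/\binom{n'}j\le w_j\theta^j$. Cauchy–Schwarz bounds the squared inner product of $T$ and $L$ by
$$\Big(\sum_jw_j\Big)\sum_{|S|\le D}\theta^{|S|}\|L_S\|^2.$$
The expectation of $\sum_jw_j$ is bounded by (5). A second application of Cauchy–Schwarz gives (6).

**Step 3: Interpolation.** Let $e(t)=[1]_N$ be the mean of $T$ when $N$ blocks are drawn from $\pi_t$. Then
$$e'(t)=N[F_1-F_0]_{N-1}=N\binom k2g\,[x_1\cdot x_2]_{N-1}+N[G]_{N-1},\tag{7}$$
where $G=F_1-F_0-g\sum_{i<j}x_i\cdot x_j$. Put $\eta=\theta k\omega=o(1)$. By (6) and Lemma A.1,
$$N|[G]_{N-1}|\lesssim\frac nk\Big(\theta^2k^2\|f\|^2+\sum_{j\ge3}\eta^j\Big)^{1/2}\lesssim m^{-3}+\frac{k^2\omega^{3/2}}{\sqrt n}\lesssim m^{-7/10}=o(\rho).\tag{8}$$

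**Step 4: The unknown slopes conceal the linear term.** Take an admissible $\Omega$ with $N-1$ blocks, none containing row 1. Let $q$ be the Lebesgue density of $x$ and $p_\tau$ the density of $\tau$. For fixed $X$, the divergence in $\tau$ of
$$(X_1-\tau)\,q(X-\mathbf 1\tau^\top)\,p_\tau(\tau)$$
integrates to zero. Multiplying by $T(X)$ and integrating over $X$, which (5) permits, gives
$$\mathbb E\left[T\,(x_1\cdot x^\top\Omega^{-1}\mathbf 1-m-x_1\cdot\psi)\right]=0.$$
Split $x^\top\Omega^{-1}\mathbf 1$ into the contributions of singletons and blocks, and average the blocks over $\pi_t$. With $L_0=\|x_1\|_2^2-m-x_1\cdot\psi$, we obtain
$$[L_0]_{N-1}+\{n-1-(N-1)k\}[x_1\cdot x_2]_{N-1}+(N-1)[x_1\cdot H_t]_{N-2}=0.$$
Here and below, $H_t$ and $F_t$ are evaluated on a block $B$ that excludes rows 1 and 2.

Write $H'=H_t-\sum_{i\in B}x_i$. By symmetry,
$$[x_1\cdot H_t]_{N-2}=k[x_1\cdot x_2]_{N-1}-k[(x_1\cdot x_2)(F_t-1)]_{N-2}+[x_1\cdot H']_{N-2}.$$
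Combining the last two displays gives
$$(n-1)[x_1\cdot x_2]_{N-1}=-[L_0]_{N-1}-(N-1)[x_1\cdot H']_{N-2}+(N-1)k[(x_1\cdot x_2)(F_t-1)]_{N-2}.$$

All nonzero components of $H'$ and $F_t-1$ involve at least two rows. By (6) and Lemma A.1(iii), the three terms on the right are bounded, respectively, by multiples of
$$(\theta m\sqrt n)^{1/2}\lesssim n^{-1/12},\qquad\frac nk\sqrt{\theta m}\,\eta\lesssim\frac{m^2\omega}{\sqrt n},\qquad n\theta\sqrt m\,\eta\lesssim\frac{m^{7/2}\omega}{n}.$$
Each tends to zero. Since $N\binom k2g\lesssim n\rho$, the first term on the right of (7) is $o(\rho)$, uniformly in $t$.

**Step 5: Conclusion.** Steps 3 and 4 give $e(1)-e(0)=o(\rho)$. But the means of $v(\Omega)$ under the two priors differ by $Nk(k-1)g/n\ge\rho/5$. Hence (5) implies that $r+n^{-1/3}\gtrsim\rho$. As $n^{-1/3}=o(\rho)$, we have $r\gtrsim\rho$. ∎

### A.2 Proof of Proposition 1

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For fixed $M$ and $y>0$, with probability at least $1-2e^{-y}$,
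$$|\langle M,E\rangle|\lesssim\|M\|_F\sqrt{y/m}+\|M\|\,y/m.\tag{9}$$
We also use a version of spectral column selection.

**Lemma A.2.** *Let $\Sigma$ be positive definite with trace at most $\nu$. There are nested sets $S_t$, with $|S_t|=t$, such that $R_t=\Sigma-\Sigma_{\cdot S_t}\Sigma_{S_tS_t}^{-1}\Sigma_{S_t\cdot}$ satisfies $\|R_t\|\le2\nu/t$ for $1\le t\le n$.*

Fix $k$ and take $\Sigma\in\mathcal S_k$. Round its entries to multiples of $n^{-3}$, toward zero off the diagonal and upward on it, and then add $n^{-2}I$. The change is strictly diagonally dominant, and the absolute values of its entries sum to at most $2/n$. By (9), outside an event of probability $n^{-3}$,
$$\max_{i,j}|E_{ij}|\lesssim\sqrt{\log n/m}+\log n/m.$$
It therefore suffices to consider the rounded matrices. They are positive definite, with trace at most $2n$ and norm at most $2k$. A column, together with its index, takes at most $n^{8k}$ values.

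Let $J=\lceil\log_2k\rceil$, $t_0=0$, and $t_j=\min\{n,\lceil2^jn/k\rceil\}$ for $1\le j\le J$. With $R_0=\Sigma$, Lemma A.2 gives
$$\Sigma=\sum_{j=1}^JM_j,\qquad M_j=R_{t_{j-1}}-R_{t_j}\succeq0,\qquad\|M_j\|\le8k2^{-j}.$$
The matrix $M_j$ is determined by the first $t_j$ selected indices and their columns. As $\Sigma$ varies, it therefore takes at most $\exp(16\cdot2^jn\log n)$ values.

Apply (9) to each of these values, with $y=17\cdot2^jn\log n$, and use $\|M_j\|_F^2\le\|M_j\|\operatorname{tr}M_j$. Outside an event of probability $n^{-3}$, for all $\Sigma$ and $j$,
$$|\langle M_j,E\rangle|\lesssim\sqrt{\operatorname{tr}(M_j)\,nk\log n/m}+nk\log n/m.$$
Since $\sum_j\operatorname{tr}M_j\le2n$ and $J\lesssim\log k$, Cauchy–Schwarz gives $|\langle\Sigma,E\rangle|\lesssim n(\sqrt{x_k}+x_k)$. A union bound over $k$ completes the proof. ∎

### A.3 Proof of Theorem 2

Write $U=W-\mathbb EW$, $\Delta=\tilde\Lambda-\Lambda$, and $\mathcal E=\{\|\bar W\|_2^2\ge n/(4\kappa)\}$. Define
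$$\|M\|_\circ=\max_{1\le k\le m/\log n}\ \max_{|I|,|J|\le k}\|M_{IJ}\|/\sqrt k .$$

**Lemma A.3.** *Let $\tilde Y$ be any random $n\times m$ matrix, and let $\mathcal I$ be the expected Kullback–Leibler divergence of its law given $W$ from the law of $\varepsilon$. Let $\tilde\Lambda\in\mathcal L$ be a function of $\tilde Y$ alone. On $\mathcal P$, the estimator (3) satisfies:*

**(i)** *$P(\mathcal E^c)\lesssim K/n$ and $R(\hat V,P)\lesssim n^{-1}\mathbb E[(U^\top\Delta U)^2]^{1/2}+\sqrt{K/n}$.*

**(ii)** *$R(\hat V,P)\lesssim n^{-1}\mathbb E[\langle\Sigma_W,\Delta\rangle^2]^{1/2}+\sqrt{K(1+\mathcal I)/n}$.*

**Lemma A.4.** *On $\mathcal P$, the matrix $\tilde Y$ in (2) has $\mathcal I\lesssim m$. With probability $1-O(K/n)$, both $\|\hat\Lambda-\Lambda\|_*\lesssim1$ and $\|\hat\Lambda-\Lambda\|_\circ\lesssim\sqrt{\log n/m}$.*

Assumption 3 gives $Km/n\lesssim1/m$. Moreover, $|\langle\Sigma_W,\Delta\rangle|\le2\kappa n$ whenever $\tilde\Lambda\in\mathcal L$. So, in Parts (i) and (ii), the remainder in Lemma A.3(ii) and the exceptional event in Lemma A.4 contribute $O(m^{-1/2})$ to the risk.

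**Part (i).** Since $\Lambda\in\mathcal L$, we have $\|\Delta\|_*\le2\|\hat\Lambda-\Lambda\|_*\lesssim1$ on the event in Lemma A.4. Thus $|\langle\Sigma_W,\Delta\rangle|\lesssim n(\sqrt{x_K}+x_K)$. This proves the claim if $x_K\le1$. Otherwise, the claim follows because the loss is bounded.

**Part (ii).** Let $\delta=C\sqrt{\log n/m}$ for a large constant $C$. Apply $z\mapsto\operatorname{sign}(z)(|z|-\delta)_+$ to each entry of $\hat\Lambda$. Let $\tilde\Lambda$ be the result if it lies in $\mathcal L$, and the identity otherwise.

On the event in Lemma A.4, every entry of $\hat\Lambda-\Lambda$ is at most $\delta$ in absolute value. Hence the thresholded matrix lies in $\mathcal L$, and $|\Delta_{ij}|\le2\delta\,\mathbb I\{\Lambda_{ij}\ne0\}$. It follows that $|\langle\Sigma_W,\Delta\rangle|\le2\delta n\min\{K,s+1\}$, as required.

**Part (iii).** Soft threshold the entries of $YY^\top/m$ at $\delta$, clip them to $[-1,1]$, and use the result in (3). This estimator has order two, and its relative error is always $O(n)$.

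On $\mathcal P_0$, (9) and a Gaussian tail bound show that all entries of $YY^\top/m-\Lambda$ are at most $\delta$ in absolute value, with probability at least $1-n^{-4}$. The complementary event contributes $O(1/n)$ to the risk, so we may replace $\tilde\Lambda$ by the identity on it.

On the good event, $\Delta$ obeys the entrywise bound from Part (ii). Thus $\|\Delta\|\le2\delta(s+1)$, which gives risk $\lesssim s\delta$. Next apply Lemma A.3(ii) with $\tilde Y=Y$, for which $\mathcal I\lesssim n\|\tau\|_2^2\le m\sqrt n$. This gives risk $\lesssim K\delta+(Km/\sqrt n)^{1/2}\lesssim K\delta$. ∎

### A.4 Proof of Theorem 3

Lemma A.3(i) and Lemma A.4 also hold under the conditions of Theorem 3, as their proofs show. Let $\tilde\Lambda$ minimize $\|\hat\Lambda-M\|_\circ$ over $\mathcal L$, and put $\Delta_0=\Delta/(2\kappa)$. This matrix is a contraction in both $\ell_1$ and $\ell_2$.

Let $\delta=C\sqrt{\log n/m}$ for a large constant $C$. We may assume that $\delta\le1$, since the loss is bounded. On the event in Lemma A.4, every submatrix of $\Delta_0$ with at most $k$ rows and columns has norm at most $\delta\sqrt k$. For $k>m/\log n$, this holds because $\|\Delta_0\|\le1$.

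Deleting the $k$ largest coordinates in absolute value from a vector $u$ leaves $\ell_2$ norm at most $\|u\|_1/\sqrt k$. Apply this to $u$, and then to the image under $\Delta_0$ of its $k$ largest coordinates. If $\|u\|_1\le1$, we obtain
$$\|\Delta_0u\|_2\le\delta\sqrt k\,\|u\|_2+2/\sqrt k\le4\sqrt{\delta\|u\|_2},$$
where the last step takes $k=\lceil1/(\delta\|u\|_2)\rceil$. By induction, each column of $\Delta_0^t$ has $\ell_2$ norm at most $(16\delta)^{1-2^{-t}}$. Thus $M=\Delta_0^{2t}$ satisfies $0\preceq M\preceq I$ and
$$\mathbb E\operatorname{tr}M\lesssim n(\log n/m)^{1-2^{-t}}+K.$$

For fixed $M$ with $0\preceq M\preceq I$ and an independent standard Gaussian vector $\xi$, condition (4) gives
$$\mathbb E\,e^{U^\top MU/(4K)}=\mathbb E\,e^{\xi^\top M^{1/2}U/\sqrt{2K}}\le\mathbb E\,e^{\xi^\top M\xi/4}\le e^{\operatorname{tr}(M)/2}.$$
The change-of-measure inequality (10) below then yields
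$$\mathbb E\,U^\top MU\lesssim K(\mathbb E\operatorname{tr}M+m)\lesssim Kn(\log n/m)^{1-2^{-t}}.$$
Finally, $\|U\|_2^2\le4n$, so Jensen's inequality gives $\{U^\top\Delta_0U/(4n)\}^{2t}\le U^\top MU/(4n)$. The result follows from Lemma A.3(i). ∎

## Appendix B. Proofs of the Supporting Lemmas

### B.1 Proof of Lemma A.1

**Construction.** Put $\ell=\lceil\log m\rceil$ and $b=1/(\sqrt m\log m)$. Let $p$ be a polynomial of degree less than $\ell$, with supremum norm $\|p\|_\infty$ on $[-1,1]$. Bernstein's inequality gives $|p'|\le2\ell\|p\|_\infty$ on $[-1/2,1/2]$. Hence $\|p\|_\infty$ is at most twice the supremum of $|p|$ on $\mathcal U=\{1/(4\ell)\le|u|\le1\}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $\mathcal U$, of total variation at most two, with $\int p\,d\mu=p(0)$ for all such $p$. Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\mu(du)/u$. Then
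$$\nu_h(\mathcal U)\le8\ell,\qquad\int|u|\,d\nu_h\le2,\qquad\int u^l\,d(\nu_1-\nu_0)=\mathbb I\{l=1\}\quad(1\le l\le\ell).$$

Put $q=\rho/(kb)$, so that $8\ell q\le16c_0<1$. Draw the entries $A_{ij}/b$, for $i<j$, independently from $q\nu_h+\{1-q\nu_h(\mathcal U)\}\delta_0$. Then $|A_{ij}|\le b$ and $\mathbb E|A_{ij}|\le2\rho/k$. Write $\bar a=\mathbb EA_{12}$. Let $\pi_h$ be this law conditioned on three events:

- **(a)** Every row has at most $s$ nonzero entries.
- **(b)** Every absolute row sum is at most $12c_0$.
- **(c)** $\|A-\bar a\mathbf 1\mathbf 1^\top\|\le m^{-1/4}$.

A sum of independent $[0,1]$ variables exceeds $y$ with probability at most $2^{-y}$ if $y$ is at least six times its mean. The expected number of nonzero entries in a row is at most $16c_0s$. So (a) either holds automatically, when $k\le s+1$, or fails with probability at most $m2^{-\log^2m}$. Likewise, (b) fails with probability at most $m2^{-12c_0/b}$.

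The matrix Bernstein inequality (Tropp, 2012) gives
$$P\{\|A-\mathbb EA\|\ge y\}\le2k\exp\left(-\frac{y^2/2}{2\rho b+2by/3}\right).$$
At $y=m^{-1/4}/2$, this is at most $2m^{1-1/(24c_0)}$ for large $m$. Since $\mathbb EA=\bar a(\mathbf 1\mathbf 1^\top-I)$ and $|\bar a|\le b$, this controls (c). The conditioning therefore removes probability at most $m^{-4}$.

**Parts (i) and (ii).** Conditioning changes $\mathbb EA_{12}^l$ by at most $2m^{-4}b^l$. Thus $g=bq+O(bm^{-4})$, which proves (i).

The marginal of $F_A$ on the rows in $S$ is $F_{A_S}$, where $A_S$ is the principal submatrix. By Gaussian regression, the conditional mean of $x^\top(I+A)^{-1}\mathbf 1$ given $x_S$ is $z_A=x_S^\top(I+A_S)^{-1}\mathbf 1$. So the marginal of $H_h$ on $S$ is $\mathbb E_{\pi_h}[F_{A_S}z_A]$. Since $A$ has zero diagonal, the claims about components on at most one row follow.

By Mehler's formula, two rows with correlation $a$ have density $\sum_{l\ge0}a^l\mathcal K_l(x_1,x_2)$. The functions $\mathcal K_l$ are orthogonal, $\mathcal K_0=1$, $\mathcal K_1=x_1\cdot x_2$, and $\|\mathcal K_l\|^2=\binom{m+l-1}l\le m^l$. Since $mb^2=\log^{-2}m$,
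$$\|f\|^2\lesssim m^{-8}\sum_{l\ge2}(mb^2)^l+\sum_{l>\ell}(mb^2)^l\lesssim m^{-8}.$$

**Part (iii).** Let $j=|S|\le\min\{D,k\}$, and draw $A,A'$ independently from $\pi_h$. Both have norm at most $1/4$. Gaussian integration and the series for the logarithm give
$$\int F_{A_S}F_{A'_S}\,d\phi=\det(I-A_SA'_S)^{-m/2}\le\exp\left\{\tfrac m2\operatorname{tr}(A_SA'_S)+\tfrac m2\|A_SA'_S\|_F^2\right\}.$$
By (c) and the triangle inequality for the Schatten 4-norm,
$$\operatorname{tr}A_S^4\le8(\bar aj)^4+8j/m,\qquad\text{where}\quad|\bar a|j\le2\rho j/k\le1.$$
The same holds for $A'$. Hence $\frac m2\|A_SA'_S\|_F^2\le4j+16m\rho^2j^2/k^2$.

Before conditioning, the entries are independent and $\mathbb E\exp(mA_{12}A'_{12})\le1+8m\rho^2/k^2$. Conditioning increases the expectation of a nonnegative function of $(A,A')$ by a factor of at most four. Since $m\rho^2j/k^2\le c_0^2\log n$,
$$\mathbb E\det(I-A_SA'_S)^{-m/2}\le4\exp(4j+20c_0^2j\log n)\le\omega^j.$$
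This bounds the squared norm of the marginal of $F_h$ on $S$, and hence that of $(F_h)_S$.

Finally, the normalized product $F_{A_S}F_{A'_S}\phi$ is centered Gaussian, with independent columns of precision
$$(I+A_S)^{-1}+(I+A'_S)^{-1}-I\succeq\tfrac35I.$$
Under this law, $|\mathbb E\,z_A\cdot z_{A'}|\le mj(4/3)^2(5/3)\le3mj$. The bound for $(H_h)_S$ follows. ∎

### B.2 Proof of Lemma A.2

Put $\Theta=\Sigma^{-1}$ and $z=1/(2\nu)$. If $T_t$ is the complement of $S_t$, then $R_t$ is $(\Theta_{T_tT_t})^{-1}$ padded with zeros. It suffices to choose the sets so that $B_t=(\Theta_{T_tT_t}-tzI)^{-1}$ is positive definite with trace at most $\nu$. This holds at $t=0$.

Given $B=B_t$, we have $B^{-1}\succeq2zI$. So $B'=(B^{-1}-zI)^{-1}$ satisfies $B\preceq B'\preceq2B$, and
$$\operatorname{tr}B'-\operatorname{tr}B=z\operatorname{tr}(BB')\le z\operatorname{tr}(B'^2).$$
Deleting row and column $i$ from $B'^{-1}$ lowers the trace of its inverse by $(B'^2)_{ii}/B'_{ii}$. For some $i$, this is at least $\operatorname{tr}(B'^2)/\operatorname{tr}B'\ge z\operatorname{tr}(B'^2)$. Adding that $i$ to $S_t$ completes the induction. ∎

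### B.3 Proof of Lemma A.3

**Part (i).** Let $\bar u=\mathbf 1^\top U/n$, so that $\bar W=U-\bar u\mathbf 1$. Under either treatment assumption, $\mathbb E\bar u^2\le K/n$.

Under Assumption 2, $\|U\|_2^2$ has mean at least $n/\kappa$ and variance at most $16Kn$, and $\|\bar W\|_2^2=\|U\|_2^2-n\bar u^2$. Under the conditions of Theorem 3, $\|\bar W\|_2^2/n\ge1/\kappa-2|\bar u|$. In both cases, Chebyshev's inequality gives $P(\mathcal E^c)\lesssim K/n$.

The relative error of (3) is at most $\kappa|\bar W^\top\Delta\bar W|/\|\bar W\|_2^2\le2\kappa^2$. On $\mathcal E$, it is $\lesssim|U^\top\Delta U|/n+|\bar u|$. This proves (i).

**Part (ii).** Let $Q$ be the law of $(W,\varepsilon)$, under which the two components are independent. The divergence of the law of $(W,\tilde Y)$ from $Q$ is $\mathcal I$. The Donsker–Varadhan inequality gives, for bounded $\Phi$,
$$\mathbb E\,\Phi(W,\tilde Y)\le\mathcal I+\log\mathbb E_Q\,e^{\Phi}.\tag{10}$$

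Put $Z=U^\top\Delta U-\langle\Sigma_W,\Delta\rangle$, and first hold $\Delta$ fixed. The absolute entries of $\Delta/(2\kappa)$ have row and column sums at most one. By Birkhoff's theorem, $\Delta/(2\kappa)$ is a convex combination of signed partial permutation matrices.

For each such matrix, the quadratic form is a sum of at most $n$ terms $\pm U_iU_{\pi(i)}\in[-4,4]$. Each unit appears in at most two terms. So the units in one term coincide with or neighbor those in at most $4K-1$ other terms. As in Janson (2004), greedy coloring splits the terms into $4K$ classes, each consisting of independent variables.

Hölder's inequality, Hoeffding's lemma, and convexity now give
$$\mathbb E\exp\{yZ/(2\kappa)\}\le\exp(32Kny^2)\quad\text{for all }y\in\mathbb R.$$
Hence $\mathbb E_Q\exp\{Z^2/(CKn)\}\le2$ for a large constant $C$. By (10), $\mathbb EZ^2\lesssim Kn(1+\mathcal I)$. Together with (i), this proves (ii). ∎

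### B.4 Proof of Lemma A.4

Given $W$, the matrices $\tilde Y=(I-\Pi)\varepsilon+\Pi\Xi$ and $\varepsilon$ are centered Gaussian, with covariance eigenvalues in $[\kappa^{-2},\kappa^2]$. Their covariances agree as quadratic forms on a subspace of codimension at most $2m$. So at most $4m$ of their relative eigenvalues $\mu_i$ differ from one, and all lie in $[\kappa^{-4},\kappa^4]$. The divergence is therefore $\frac12\sum_i(\mu_i-1-\log\mu_i)\lesssim m$.

Write $\hat\Lambda-\Lambda=E+B$, where
$$B=\mathbb E[\hat\Lambda\mid W]-\Lambda=\Pi(I-\Lambda)-(I-\Pi)\Lambda\Pi .$$
This matrix has rank at most four and bounded norm. For $\Sigma\in\mathcal S_k$, we thus have $|\langle\Sigma,B\rangle|\lesssim k\lesssim nx_k$. So $\|B\|_*\lesssim1$. Proposition 1, applied conditionally on $W$, bounds $\|E\|_*$.

On $\mathcal E$, the diagonal entries of $\Pi$ are $O(1/n)$. Any $k$ rows of $\Pi$ therefore have norm $O(\sqrt{k/n})$, which gives $\|B\|_\circ\lesssim n^{-1/2}$.

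For $E$, take a $1/4$-net of the unit sphere on each set of $k$ coordinates. There are at most $(9n)^{2k}$ pairs $(u,v)$ of net points. Apply (9) to each $M=uv^\top$, with $y=Ck\log n$ for a large constant $C$. A union bound over these pairs and over $k\le m/\log n$ gives $\|E\|_\circ\lesssim\sqrt{\log n/m}$ with probability at least $1-1/n$. ∎
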